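\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RB}{\ensuremath{\mathrm{RB}{\pm}\mathrm{ATL}^{\#}_{iR}}}
\newcommand{\RAL}{\ensuremath{\mathrm{RAL}^{\#}_{iR}}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{{\bigcirc}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\R}{\,\mathcal{R}\,}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\out}{\mathit{out}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\PNP}{\ensuremath{\mathrm{P}^{\mathrm{NP}}}}
\newcommand{\PNEXP}{\ensuremath{\mathrm{P}^{\mathrm{NEXP}}}}
\newcommand{\PNEEXP}{\ensuremath{\mathrm{P}^{\mathrm{2NEXP}}}}

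\title{The Complexity of Resource Logics with a Diminishing Resource\\ under Imperfect Information and Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource is diminishing if every action consumes some of it. Alechina and Logan showed that, given such a resource, resource-bounded Alternating Time Temporal Logic with imperfect information and strongly uniform perfect recall strategies can be model checked in EXPSPACE when resource bounds are unary. We improve this to \PNEXP{} and prove a matching lower bound for explicitly given models with three agents and one resource. With binary bounds the problem is \PNEEXP-complete. More generally, we determine the exact complexity for every fixed number of agents and of resources, in both encodings, with and without the Release operator.
\end{abstract}

\section{Introduction}

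Resource logics extend Alternating Time Temporal Logic (ATL) with bounds on what a coalition may spend. When actions can produce resources as well as consume them, model checking is undecidable for Resource Agent Logic (RAL) \cite{BF10}. For RB$\pm$ATL it is decidable \cite{ALNR17} and 2EXPTIME-complete \cite{ABDL18}. A survey is given in \cite{AL20}.

These results assume perfect information. With imperfect information and perfect recall, model checking is undecidable for ATL itself \cite{DT11}. Decidability can be recovered by bounding the agents' memory \cite{Ves13} or by letting a coalition act on pooled knowledge \cite{ADL16}. Alechina and Logan \cite{AL18} recover it by assuming a \emph{diminishing resource}, such as time, which every action consumes. They prove that their logic \RB{} can be model checked in EXPSPACE if resource bounds are unary. They give no lower bound, and we know of no later improvement of their upper bound.

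Several neighbouring problems have been classified. Games of polynomial length played by a team with private information capture NEXP \cite{PR79}, and so do decentralised Markov decision processes with a polynomial horizon \cite{BGIZ02}. Games with one imperfectly informed player are EXPTIME-complete \cite{Rei84}. Peng \cite{Pen26} recently showed that hidden binary budgets for the adversary leave such games, over an unbounded horizon, EXPTIME-complete for one budget and make them 2EXPTIME-complete for two. ATL with \emph{memoryless} uniform strategies is \PNP-complete on explicit models \cite{JD08}, and He et al.\ \cite{HMMT26} show that it is \PNEXP-complete on \emph{succinct} models.

Here we determine the complexity of \RB{} on explicit models, under the strongly uniform semantics of \cite{AL18}. Model checking is complete for the classes in Table~\ref{tab}, where 2NEXP is nondeterministic doubly exponential time. Since $\PNEXP\subseteq\mathrm{EXP}^{\mathrm{NP}}\subseteq\mathrm{EXPSPACE}$, the problem of \cite{AL18} is not EXPSPACE-complete unless these three classes coincide. For formulas without Release, exactly one entry changes: EXPSPACE becomes EXPTIME. The last row also holds for a version of RAL with a diminishing resource and imperfect information.

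\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
& unary bounds & \multicolumn{2}{c}{binary bounds}\\
& $r\ge1$ & $r=1$ & $r\ge2$\\
\midrule
$n=1$ & \PNP & PSPACE & PSPACE\\
$n=2$ & PSPACE & EXPTIME & EXPSPACE\\
$n\ge3$ & \PNEXP & \PNEEXP & \PNEEXP\\
\bottomrule
\end{tabular}
\caption{Model checking \RB{} on models with $n$ agents and $r$ resource types.}
\label{tab}
\end{table}

The proofs use several known devices. We question two agents separately about a tiling, as in \cite{BGIZ02}, and check a computation with hidden monitors, as in \cite{Rei84}. Oracle answers are treated as a lexicographic maximum \cite{Kre88} and recovered by nested modalities, in the manner of \cite{LMS01,JD08}. Counting by residues modulo small primes goes back to \cite{SM73}, keeping one resource level per state is from \cite{DDGRT10}, and the census argument for RAL is from \cite{Hem89}. Two budgets are used to compare distant positions in \cite{Pen26}. Our two-resource reduction uses the same idea, in a setting where every action must cost something.

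Section~\ref{sec:logic} recalls the logic and Section~\ref{sec:upper} gives the algorithms. Sections~\ref{sec:one} and~\ref{sec:two} prove the lower bounds and lead to the main result, Theorem~\ref{thm:main}. Section~\ref{sec:until} treats formulas without Release, and Section~\ref{sec:ral} treats RAL.

\section{\RB}
\label{sec:logic}

The definitions are those of \cite{AL18}, in slightly different notation.

\begin{definition}
A \emph{model} $M$ has a set $\Agt$ of $n$ agents, $r$ resource types, a finite set $S$ of states labelled with propositions, and the following components:
\begin{itemize}
\item a finite non-empty set $d(s,a)$ of actions available to agent $a$ at state $s$;
\item a successor $\delta(s,\sigma)\in S$ for every $\sigma\in\prod_{a\in\Agt}d(s,a)$;
\item a vector $c(s,\alpha)\in\mathbb Z^r$ for every action $\alpha$ available at $s$, with $c_1(s,\alpha)\le-1$ (negative entries are consumed and positive entries produced);
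\item an equivalence relation $\sim_a$ on $S$ for every agent, such that $s\sim_a s'$ implies $d(s,a)=d(s',a)$. Its classes are the \emph{observations} of $a$.
\end{itemize}
The model has \emph{unit costs} if $r=1$ and $c$ is constantly $-1$.
\end{definition}

Formulas are built from propositions using $\neg$, $\vee$ and the modalities
\[
\coop{A^b}\X\phi,\qquad \coop{A^b}\phi\U\psi,\qquad \coop{A^b}\phi\R\psi,
\]
where $A\subseteq\Agt$ and $b\in(\mathbb N^r)^A$. We take coalitions to be non-empty, since the empty coalition spends nothing and has no maximal computations. When $r=1$, we write $A^k$ for the bound that gives $k$ units to each member of $A$.

A \emph{strategy} for $A$ specifies, for each $a\in A$, a function from non-empty sequences of observations of $a$ to actions available at the last observation. Thus all strategies are uniform and have perfect recall. For a joint action $\sigma$ of $A$, let $\out(s,\sigma)$ be the set of successors of $s$ under the extensions of $\sigma$ to $\Agt$. Given resources $e\in(\mathbb N^r)^A$, the action $\sigma$ is \emph{affordable} at $s$ if $e_a+c(s,\sigma_a)\ge0$ for all $a\in A$. Performing it changes $e_a$ to $e_a+c(s,\sigma_a)$.

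A \emph{$b$-consistent computation} of a strategy is a sequence $s_0\ldots s_k$ in which each step is an outcome of the prescribed joint action, and each of these $k$ actions is affordable when the initial resources are $b$. It is \emph{maximal} if the action prescribed after $s_0\ldots s_k$ is not affordable. We always have $k\le\min_{a\in A}b_{a,1}$, so every $b$-consistent computation extends to a maximal one.

Let $I_A(s)=\{s' : s'\sim_a s\text{ for some }a\in A\}$. Under \emph{strong uniformity}, a formula with modality $\coop{A^b}$ holds at $s$ if $A$ has a strategy all of whose maximal $b$-consistent computations $s_0\ldots s_k$ with $s_0\in I_A(s)$ satisfy the following:
\begin{itemize}
\item for $\X\phi$: $k\ge1$ and $\phi$ holds at $s_1$;
\item for $\phi\U\psi$: $\psi$ holds at some $s_i$, and $\phi$ holds at $s_0,\ldots,s_{i-1}$;
\item for $\phi\R\psi$: either $\psi$ holds throughout, or $\phi$ holds at some $s_i$ and $\psi$ holds at $s_0,\ldots,s_i$.
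\end{itemize}
We write $[\phi]$ for the set of states where $\phi$ holds. The model-checking problem asks whether $s\in[\phi]$. Models are given explicitly, with $\delta$ as a table and costs in binary. The words \emph{unary} and \emph{binary} refer to the bounds in the formula. Hardness is under polynomial-time many-one reductions. We use the equalities $\mathrm{APTIME}=\mathrm{PSPACE}$, $\mathrm{APSPACE}=\mathrm{EXPTIME}$ and $\mathrm{AEXPTIME}=\mathrm{EXPSPACE}$ \cite{CKS81}.

\section{Model checking \RB}
\label{sec:upper}

The algorithm computes $[\phi]$ for each subformula, from the inside out. It runs in polynomial time apart from one \emph{query} for each modal subformula and state $s$.

A Next query is in NP. We guess an affordable joint action at each state of $I_A(s)$, and check that all outcomes lie in $[\phi]$ and that the $a$-components agree at $\sim_a$-related states. Any such choice extends to a strategy.

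Until and Release queries are described by disjoint sets $W,L\subseteq S$ and a bit $\varepsilon$:
\[
\begin{array}{llll}
\phi\U\psi: & W=[\psi], & L=S\setminus([\phi]\cup[\psi]), & \varepsilon=0;\\
\phi\R\psi: & W=[\phi]\cap[\psi], & L=S\setminus[\psi], & \varepsilon=1.
\end{array}
\]
A maximal computation is \emph{good} if its first state in $W\cup L$ lies in $W$, or if it has no such state and $\varepsilon=1$. The query asks for a strategy whose maximal $b$-consistent computations from $I=I_A(s)$ are all good. The four lemmas below concern these queries.

Let $h=\min_a b_{a,1}$, and let $\cmax$ be the largest absolute value of a cost. No resource level exceeds $e_{\max}=\max_{a,i}b_{a,i}+h\cmax$. This number has polynomially many bits in either encoding.

\begin{lemma}\label{lem:general}
Queries are in NEXP for unary bounds and in 2NEXP for binary bounds.
\end{lemma}
\begin{proof}
Guess the values of the strategy on observation sequences of length at most $h+1$. Enumerate the state sequences of length at most $h+1$ that start in $I$, and check that those which are maximal $b$-consistent computations are good. The time is polynomial in $(|S|+1)^{h+1}$ and the input size.
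\end{proof}

\begin{lemma}\label{lem:grand}
Queries with $A=\Agt$ are in NP for unary bounds and in PSPACE for binary bounds.
\end{lemma}
\begin{proof}
A strategy yields exactly one maximal computation from each state of $I$. We develop these computations simultaneously, with all of them initially \emph{open}. For each open computation we store its current state and resources. For each agent we store the partition of the open computations according to that agent's observation sequence so far. We repeat the following steps.
\begin{enumerate}
\item Reject if an open computation is in $L$. Close those in $W$. Accept if none remains open.
\item Guess an available action for each agent and each block of its partition.
\item For each computation whose joint action is not affordable, reject if $\varepsilon=0$ and close it if $\varepsilon=1$.
\item Advance the open computations and refine the partitions by the new observations.
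\end{enumerate}
At most one guess is made for each agent and observation sequence. So the guesses of an accepting execution extend to a strategy, which answers the query. Conversely, such a strategy supplies accepting guesses. Every computation is decided within $h+1$ iterations, and the storage is polynomial. The result follows, using $\mathrm{NPSPACE}=\mathrm{PSPACE}$.
\end{proof}

\begin{lemma}\label{lem:single}
Queries with $|A|=1$ are in PSPACE for unary bounds and in EXPSPACE for binary bounds.
\end{lemma}
\begin{proof}
The set $I$ is a single observation $o_0$. An alternating machine chooses
\[
\exists\alpha_0\ \forall o_1\ \exists\alpha_1\ \cdots\ \forall o_h\ \exists\alpha_h,
\]
where $o_i$ is an observation and $\alpha_i$ is available at $o_i$. It then universally chooses $k\le h$ and states $s_i\in o_i$ for $i\le k$. It rejects exactly when $s_0\ldots s_k$ is a maximal $b$-consistent computation for the actions $\alpha_0,\ldots,\alpha_k$ and is not good. The ways of choosing each $\alpha_i$ as a function of $o_0,\ldots,o_i$ are precisely the strategies, so the machine is correct. Its running time is polynomial in $h$ and the input size.
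\end{proof}

\begin{lemma}\label{lem:compress}
Queries with $|A|=1$ and binary bounds are in EXPTIME if $\varepsilon=0$ or $r=1$.
\end{lemma}
\begin{proof}
A strategy \emph{wins from} a position $(s,e)$ if all its maximal $e$-consistent computations from $s$ are good. Let $K$ be a set of positions whose states lie in one observation. Call $K$ \emph{winning} if a single strategy wins from all its members. We must decide whether $I\times\{b\}$ is winning.

Let $K^\circ=\{(s,e)\in K:s\notin W\}$. A strategy consists of a first action and an independent continuation for each next observation. Hence $K$ is winning iff it contains no state of $L$, and either $K^\circ=\emptyset$ or some available action $\alpha$ satisfies both of the following:
\begin{itemize}
\item if $\varepsilon=0$, then $\alpha$ is affordable at every member of $K^\circ$;
\item for every observation $o$, the following set is winning:
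\[
\{(s',e+c(s,\alpha)) : (s,e)\in K^\circ,\ e+c(s,\alpha)\ge0,\ s'\in\out(s,\alpha)\cap o\}.
\]
\end{itemize}

We claim that one position per state suffices. Suppose $\varepsilon=0$, and consider the infinite paths from $s$ that follow a given strategy, ignoring costs. The strategy wins from $(s,e)$ iff each such path reaches $W$ without first meeting $L$, and the resources, starting from $e$, stay non-negative up to its first visit to $W$. The conditions on $e$ are lower bounds on individual coordinates. So the strategy wins from both $(s,e)$ and $(s,e')$ iff it wins from $(s,\min(e,e'))$, with the minimum taken coordinatewise.

If $\varepsilon=1$, a strategy wins from $(s,e)$ iff none of its $e$-consistent computations from $s$ reaches $L$ without first meeting $W$. For $r=1$, it therefore wins from both $(s,e)$ and $(s,e')$ iff it wins from $(s,\max(e,e'))$.

We run the recursion, merging positions in this way at each call and storing the answers. There are at most $((e_{\max}+1)^r+1)^{|S|}$ merged sets. The recursion is acyclic because the largest level of the first resource decreases at each call. It therefore takes exponential time.
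\end{proof}

\begin{theorem}\label{thm:upper}
Model checking \RB{} belongs to the classes in Table~\ref{tab}. This remains true if $r$ is part of the input in the first and third columns, and if $n$ is part of the input in the last row.
\end{theorem}
\begin{proof}
The labelling algorithm makes polynomially many queries of polynomial size. Lemma~\ref{lem:general} gives the last row and Lemma~\ref{lem:grand} the first. With two agents, every coalition is $\Agt$ or a singleton, so Lemmas~\ref{lem:grand}--\ref{lem:compress} give the middle row.
\end{proof}

\section{\RB{} with one resource}
\label{sec:one}

All models in this section have unit costs. We first describe the interface shared by the reductions. A word $z\in\{0,1\}^m$ \emph{covers} $J\subseteq\{1,\ldots,m\}$ if $z_j=1$ for all $j\in J$.

\begin{definition}
Let $m\ge0$ and $Z\subseteq\{0,1\}^m$. A \emph{verifier} for $Z$ consists of a unit-cost model $G$, a coalition $A$, a set $I$ of \emph{start states} and a \emph{threshold} $h\ge1$, with the following properties.

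The set $I$ is an observation of every member of $A$, and no transition enters it. Outside $I$ there are absorbing states $\ok,\bad,\zero_1,\ldots,\zero_m$, called \emph{exits}. Each exit is an observation by itself for every agent. For every $J$, writing $D_J=\{\bad\}\cup\{\zero_j:j\in J\}$, we require:
\begin{itemize}
\item \emph{Completeness.} If some $z\in Z$ covers $J$, then $A$ has a strategy under which no path from $I$, of any length, visits $D_J$.
\item \emph{Soundness.} If $A$ has a strategy under which no path from $I$ visits $D_J$ within $h$ steps, then some $z\in Z$ covers $J$.
\end{itemize}
\end{definition}

We use the name of an exit also for a proposition true only there. Taking $J=\emptyset$, we have for any start state $q$
\begin{equation}\label{eq:flat}
G,q\models\coop{A^h}\bot\R\neg\bad\quad\text{iff}\quad Z\neq\emptyset.
\end{equation}
Nested modalities extract more information about $Z$.

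\begin{lemma}\label{lem:lift}
Let $m\ge1$ and $Z\ne\emptyset$, and let $z^*$ be the lexicographically greatest member of $Z$. From a verifier for $Z$ we can construct in polynomial time a unit-cost model-checking instance with the same agents, using only the bounds $h$ and $1$, which is true iff $z^*_m=1$.
\end{lemma}
\begin{proof}
Take disjoint copies $G^1,\ldots,G^m$ of $G$, which every agent can tell apart. Fix a start state $q^i$ in $G^i$. Label $\bad^i$ and $\zero^i_i$ with the proposition $\mathit{fail}$. For $j<i$, label $\zero^i_j$ with $\ask$ and redirect all its transitions to $q^j$. Define $\phi_0=\bot$ and
\[
\phi_k=\coop{A^h}\ \ask\R\neg\bigl(\mathit{fail}\vee(\ask\wedge\coop{A^1}\X\phi_{k-1})\bigr).
\]
Since $\phi_{k-1}$ occurs once in $\phi_k$, the size of $\phi_m$ is polynomial. We show by induction on $k$ that, for $1\le i\le k\le m$, the formula $\phi_k$ holds at $q^i$ iff $z^*_i=1$.

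For $j<i$, the state $\zero^i_j$ is an observation by itself and has the sole successor $q^j$. By induction, $\coop{A^1}\X\phi_{k-1}$ holds there iff $z^*_j=1$. A computation from a start state of $G^i$ can leave $G^i$ only through an $\ask$ state, and at such a state the Release condition is settled. So the computation is good iff it avoids $D_J$ in $G^i$, where
\[
J=\{i\}\cup\{j<i:z^*_j=1\}.
\]
Maximal computations have exactly $h$ steps. By completeness and soundness, $\phi_k$ holds at $q^i$ iff some $z\in Z$ covers $J$.

If $z^*_i=1$, then $z^*$ covers $J$. Conversely, suppose $z\in Z$ covers $J$ and $z^*_i=0$. Then $z_j\ge z^*_j$ for all $j<i$ and $z_i>z^*_i$, contradicting the choice of $z^*$. This completes the induction, and the required instance is $\phi_m$ at $q^m$.
\end{proof}

The next lemma is the usual normal form for oracle computations, cf.\ \cite{Kre88}.

\begin{lemma}\label{lem:lex}
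Let $\mathcal C$ be NP, NEXP or 2NEXP, and let $\Lambda\in\mathrm P^{\mathcal C}$. There are non-empty sets $Z_x\subseteq\{0,1\}^m$, with $m$ polynomial in $|x|$, such that $\{(x,z):z\in Z_x\}\in\mathcal C$, and $x\in\Lambda$ iff the lexicographically greatest member of $Z_x$ ends in $1$.
\end{lemma}
\begin{proof}
We may assume that the oracle machine runs in polynomial time and asks exactly $m-1$ questions, whatever answers it receives. Put $z$ in $Z_x$ if, in the run with answers $z_1,\ldots,z_{m-1}$, every question answered $1$ belongs to the oracle and the verdict is $z_m$. This can be checked in $\mathcal C$.

The word formed by the correct answers and verdict lies in $Z_x$. Any other member first differs from it at an answer, and at that point both runs ask the same question. An incorrect answer $1$ is not allowed, so the other member is smaller.
\end{proof}

\paragraph{Machines and tiles.}
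We build verifiers from a fixed one-tape alternating Turing machine. Cell $0$ holds a marker $\#$ and is never visited. The head starts at cell $1$. Each non-halting state is deterministic, existential or universal. In the last two cases there are two moves, numbered $0$ and $1$, which change only the state. Accepting and rejecting configurations repeat forever. These conventions cost only polynomial overhead.

The input is $x\$z$, where $x$ is given and $z\in\{0,1\}^m$. All runs on these inputs halt within $\tau$ steps, and $Z$ is the set of $z$ for which the machine accepts. \emph{Machines with universal states will be used only with $m=0$.} Let $p=|x|+m+2$, and let $p_j=|x|+1+j$ be the cell holding $z_j$.

The content of a cell is $\#$, a tape symbol, or a pair of a state and a tape symbol. Let $X_j$ be the set of possible initial contents of cell $j$. It is $\{0,1\}$ for the cells holding $z$ and a singleton for all others. For $j\ge p$ it contains just the blank.

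A \emph{tile} $u=(u^-,u^0,u^+,\beta)$ consists of three cell contents and a bit, where the \emph{middle} $u^0$ does not contain the rejecting state. Let $f(u)$ be the content of the middle cell one step later, given its neighbours $u^-$ and $u^+$. The bit $\beta$ selects the move if $u^0$ contains an existential or universal state, and is ignored otherwise. We set $f(u)=\#$ if $u^0=\#$, treat a neighbouring $\#$ as a blank, and define $f$ arbitrarily on other impossible triples. Define
\[
H(u,v)\iff u^+=v^0\text{ and }u^0=v^-,\qquad V(u,v)\iff v^0=f(u).
\]

\begin{lemma}\label{lem:three}
Suppose the machine has no universal states and $2^\ell\ge\max(p,2\tau+2)$. Then $Z$ has a three-agent verifier with threshold $\ell+2$. Its model does not depend on $\ell$ and can be built in time polynomial in $p$.
\end{lemma}
\begin{proof}
Let $A=\{1,2\}$. Agent $3$ sends each $a\in A$ a grid point $(i_a,j_a)$, one bit of each coordinate per step, least significant bits first. A deterministic automaton reads the resulting letters $(y_1,y_2)\in\{0,1\}^2\times\{0,1\}^2$. For the numbers read so far, its state determines:
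\begin{itemize}
\item whether $\Delta=(i_2-i_1,\,j_2-j_1)$ is $(0,0)$, $(0,1)$, $(1,0)$ or none of these;
\item whether $i_1=0$, and the value of $\min(j_1,p)$.
\end{itemize}
The equality, successor and zero tests need constant memory. For $\min(j_1,p)$, the automaton stores the value so far and the weight of the next bit, both capped at $p$. So $O(p^2)$ states suffice.

The model has one start state, states $(\mathit{send},q,y_1,y_2)$ and $(\mathit{answer},q)$ for automaton states $q$, and the exits. At the start state the automaton is in its initial state. At the start and $\mathit{send}$ states, agents $1$ and $2$ have a single action. Agent $3$ either supplies a letter, which leads to the $\mathit{send}$ state recording that letter and the updated automaton state, or stops, which leads to $(\mathit{answer},q)$. Agent $a\in A$ observes only $\mathit{start}$, $(\mathit{send},y_a)$, $\mathit{answer}$, or which exit has been reached. Agent $3$ observes the state.

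At an $\mathit{answer}$ state, agents $1$ and $2$ choose tiles $u$ and $v$ respectively. The next state is $\bad$ if any of these implications fails:
\[
\begin{array}{ll}
\Delta=(0,0)\Rightarrow u=v, & \Delta=(0,1)\Rightarrow H(u,v),\\
\Delta=(1,0)\Rightarrow V(u,v),\qquad & i_1=0\Rightarrow u^0\in X_{j_1}.
\end{array}
\]
Otherwise it is $\zero_j$ if $(i_1,j_1)=(0,p_j)$ and $u^0=0$, and it is $\ok$ in all remaining cases.

\emph{Completeness.} Let $z\in Z$ cover $J$. Take an accepting run $C_0,C_1,\ldots$ on $x\$z$ with move bits $\beta_0,\beta_1,\ldots$. Each agent answers the point $(i,j)$ with
\[
(C_i[j-1],\,C_i[j],\,C_i[j+1],\,\beta_i),
\]
where $C_i[-1]=\#$. All four implications hold, and $\zero_j$ is reached only if $z_j=0$.

\emph{Soundness.} Suppose a strategy avoids $D_J$ for $\ell+2$ steps, and let $N=2^\ell$. By uniformity, the answer of agent $a$ after exactly $\ell$ letters is a function $g_a$ of its own point in $\{0,\ldots,N-1\}^2$. Every pair of such points can be sent, and the exit is then reached at step $\ell+2$. Hence $g_1=g_2$. Call this function $g$. It satisfies $H$ along rows and $V$ along columns. The middles of row $0$ spell the initial configuration $C_0$ for some $z$ that covers $J$.

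Define a run by using, in $C_i$, the bit of the tile in row $i$ at the head position. For $i\le\tau$ this position is at most $\tau+1<N-\tau$. We claim that
\[
g(i,j)^0=C_i[j]\qquad\text{for }i\le\tau\text{ and }j<N-i.
\]
This holds for $i=0$. It holds for $j=0$ because $V$ preserves $\#$. If it holds for row $i$ and $1\le j<N-i-1$, then by $H$ the tile $g(i,j)$ has the correct neighbours, and $V$ gives $g(i+1,j)^0=C_{i+1}[j]$. This proves the claim.

The state of $C_\tau$ therefore occurs in the middle of a tile and is not rejecting. So the run accepts and $z\in Z$.
\end{proof}

\paragraph{The writing game.}
With fewer agents, the tiles are written in sequence. Let $N\ge p$, and suppose that the head stays in cells $1,\ldots,N-1$. In round $t=0,1,\ldots$, agent $1$ is shown a bit $\gamma_t$ and writes a tile $w_t$. We fix $\gamma_0=0$. If the machine has no universal states, we fix all the bits to $0$. The rules are:
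\begin{itemize}
\item[(R1)] if $t<N$, then $w_t^0\in X_t$;
\item[(R2)] if $t\ge1$, then $H(w_{t-1},w_t)$; and if $w_t^0$ contains a universal state, then the bit of $w_t$ is $\gamma_t$;
\item[(R3)] if $t\ge N$, then $V(w_{t-N},w_t)$.
\end{itemize}
The agent \emph{announces} the word $w^0_{p_1}\ldots w^0_{p_m}$. This word depends only on its strategy, since either all bits are fixed or $m=0$.

\begin{lemma}\label{lem:write}
For each $z\in Z$, some strategy announces $z$ and obeys the rules in all rounds. If a strategy obeys the rules in all rounds $t<(\tau+1)N$, whatever bits are shown, then the word it announces is in $Z$.
\end{lemma}
\begin{proof}
Divide the rounds into rows of length $N$. For $z\in Z$, the agent follows an accepting strategy of the machine, and in row $i$ writes the triples of the current configuration $C_i$. The last tile of a row has right neighbour $\#$. The first has as its left neighbour the middle of the preceding tile, or $\#$ in row $0$. At the head, the agent uses the shown bit in a universal state and the accepting strategy's bit in an existential state. As $C_i$ is determined before row $i$ begins, this defines a strategy, and it obeys the rules.

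Conversely, consider a play that obeys the rules in rows $0,\ldots,\tau$. By (R1), the middles of row $0$ spell the initial configuration for the announced word. By (R3), every row begins with a middle $\#$. Suppose row $i<\tau$ spells $C_i$. By (R2), the tiles in cells $1,\ldots,N-1$ have the correct neighbours, with $\#$ standing for the blank in cell $N$. By (R3), row $i+1$ spells the successor of $C_i$ selected by the bit at the head. So the rows spell a run, and it accepts because no middle contains the rejecting state.

This proves the claim if there are no universal states. Otherwise, suppose the machine rejects. When row $i$ reaches the head of a universal configuration $C_i$, show the bit selected by a rejecting strategy of the universal player. By (R2), the run follows that strategy and rejects, a contradiction.
\end{proof}

A \emph{monitor} is a finite automaton that reads the shown bit and the action of agent $1$ in each round, and may move to an exit. A family of monitors defines a model as follows. There is one start state for each monitor, from which round $0$ is played. Every other non-exit state records a monitor, its current state and the shown bit. Agent $2$ observes the state, chooses the next bit and resolves any nondeterminism of the monitor. Agent $1$ observes only $\mathit{start}$, the shown bit, or which exit has been reached.

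Until an exit is reached, a strategy of agent $1$ thus plays in the same way against every monitor. Strong uniformity requires it to succeed against all of them. If the monitors are deterministic and all bits are fixed, we omit agent $2$.

\begin{lemma}\label{lem:two}
If $N\ge p$ and the head stays in cells $1,\ldots,N-1$, then $Z$ has a verifier with threshold $(\tau+1)N$ whose model can be built in time polynomial in $N$. It has two agents, or one if the machine has no universal states.
\end{lemma}
\begin{proof}
Let $A=\{1\}$. One monitor checks (R1) by counting to $N$. Another checks (R2) by remembering the previous tile. For each $j<N$, a monitor checks (R3) in the rounds $t\equiv j\pmod N$, by storing $t\bmod N$ and the last tile written in such a round. These monitors move to $\bad$ on finding a violation. Finally, for $1\le j\le m$, a monitor waits for round $p_j$ and moves to $\zero_j$ if the middle is $0$, and to $\ok$ otherwise.

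All the monitors are deterministic. For $k\ge N$, a strategy avoids $D_J$ for $k$ steps iff it obeys the rules in rounds $t<k$ and announces a word covering $J$. Lemma~\ref{lem:write} gives completeness and soundness.
\end{proof}

\begin{theorem}\label{thm:one}
On unit-cost models with one, two and three agents, model checking \RB{} is hard for the classes in the first two columns of the corresponding rows of Table~\ref{tab}.
\end{theorem}
\begin{proof}
For the three oracle classes, take the sets $Z_x$ of Lemma~\ref{lem:lex} and a nondeterministic machine recognising them. For \PNP, use Lemma~\ref{lem:two} with polynomial $N$ and $\tau$. For \PNEXP, use Lemma~\ref{lem:three} with polynomial $\ell$. In these two cases the threshold can be written in unary. For \PNEEXP, use Lemma~\ref{lem:three} with $\ell=2^{\mathrm{poly}(|x|)}$, written in binary. In each case Lemma~\ref{lem:lift} completes the reduction.

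For the other three entries, take $m=0$ and use Lemma~\ref{lem:two} and~\eqref{eq:flat} with polynomial $N$. A deterministic polynomial-space machine gives one agent and a binary threshold. An alternating polynomial-time machine gives two agents and a unary threshold. An alternating polynomial-space machine gives two agents and a binary threshold. In the space-bounded cases, a step counter ensures that all runs halt within exponential time.
\end{proof}

The verifier of Lemma~\ref{lem:three} has a single start state, and Lemma~\ref{lem:general} works for any set $I$. So the last row of the table also holds under weak uniformity, where $I_A(s)$ is replaced by $\{s\}$.

\section{\RB{} with two resources}
\label{sec:two}

For the remaining lower bound we need rows of exponential length, which a monitor of polynomial size cannot count. Instead, we let a monitor compare any two tiles, and make the comparison affordable only when they are exactly one row apart. This requires all plays to have the same length, so we also make the agent keep time.

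\begin{lemma}\label{lem:expspace}
With two agents, two resources and binary bounds, model checking \RB{} is EXPSPACE-hard. This holds for formulas $\coop{\{1\}^b}\bot\R\neg\bad$ and models in which every action consumes one or two units of each resource.
\end{lemma}
\begin{proof}
Take an alternating machine that halts on $x$ within $\tau=2^k\ge p$ steps, where $k$ is polynomial in $|x|$ and $m=0$. Let $N$ be the product of the first $k+2$ primes, and $T$ the product of the first $2k+4$ primes. These primes are polynomially bounded. We have $N\ge\tau+2$ and $T\ge N^2\ge(\tau+1)N$. In particular, the head stays in cells $1,\ldots,N-1$.

In round $t$, an action of agent $1$ consists of a tile and a \emph{claim} for each $Q\in\{N,T\}$. The claim is either \emph{tick}, asserting that $Q$ divides $t+1$, or a prime factor of $Q$, asserting that this prime does not divide $t+1$. Since $Q$ is square-free, a true claim always exists, and any false claim is refuted by the residue of $t+1$ modulo some prime factor of $Q$. A round is \emph{final} if the claim for $T$ is tick. We use the following monitors.
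\begin{itemize}
\item For each prime factor $\rho$ of $T$, a \emph{clock monitor} stores $t\bmod\rho$. It moves to $\bad$ when this residue refutes a claim.
\item The \emph{local monitor} checks (R2). It also checks $w_t^0\in X_t$ up to and including the first tick for $N$. It needs to count only to $p$, since $X_t$ is constant from there on. It moves to $\bad$ on a violation.
\item The \emph{distance monitor} is nondeterministic and starts in mode \emph{waiting}. In this mode it may store the tile just written and switch to \emph{holding}. When it holds $u$ and reads a tile $v$ for which $V(u,v)$ fails, it may switch to \emph{done}, and then stays in that mode. In a final round, it moves to $\bad$ if its mode after reading that round's tile is done.
\end{itemize}
In a final round, any monitor that does not move to $\bad$ moves to $\ok$. The resulting model has polynomial size.

At the holding states of the distance monitor, every action consumes $(2,1)$. At its other states, including its start state, every action consumes $(1,2)$. Elsewhere every action consumes $(1,1)$. Set
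\[
b=(T+N,\ 2T-N).
\]
As $b\ge(T,T)$, the first $T$ rounds are affordable against the clock and local monitors. Suppose the distance monitor stores a tile in round $t$ and switches to done in round $t'<T$. Then exactly $y=t'-t$ rounds are played from holding states, so rounds $0,\ldots,T-1$ consume
\[
(T+y,\ 2T-y).
\]
Nothing is produced, so all these rounds are affordable iff $y=N$.

Suppose the machine accepts. Agent $1$ makes true claims and obeys the rules, using Lemma~\ref{lem:write}. The first final round is $T-1$. Only the distance monitor could reach $\bad$. To do so $b$-consistently, it would need a failure of $V$ at distance exactly $N$, which (R3) excludes. So the formula holds at the start states.

Conversely, suppose that no $b$-consistent computation of some strategy reaches $\bad$ from a start state. Fix any sequence of shown bits. If the first false claim occurred in a round $t<T$, no earlier round would be final, and a clock monitor would reach $\bad$ within the bound. So all claims in rounds $t<T$ are true. The first tick for $N$ is therefore in round $N-1$, and the first final round is $T-1$.

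The local monitor now enforces (R1) and (R2) in these rounds. If (R3) failed in a round $t'<T$, the distance monitor could store the tile of round $t'-N$, switch to done in round $t'$, and reach $\bad$ with total consumption exactly $b$. So (R3) holds as well, and the machine accepts by Lemma~\ref{lem:write}.
\end{proof}

\begin{theorem}\label{thm:main}
For all fixed $n,r\ge1$ and either encoding of bounds, model checking \RB{} on explicit models, with strongly uniform strategies, is complete for the class given in Table~\ref{tab}. If $n$ and $r$ are part of the input, it is \PNEXP-complete for unary bounds and \PNEEXP-complete for binary bounds.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. Hardness follows from Theorem~\ref{thm:one} and Lemma~\ref{lem:expspace}, since truth is unaffected by adding agents with a single action, or resources with zero costs and bounds.
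\end{proof}

\section{\RB{} without Release}
\label{sec:until}

The reductions above use the fact that a Release objective can be met by running out of resources. We show that only the EXPSPACE entry depends on this.

\begin{lemma}\label{lem:quit}
Let $(G,A,I,h)$ be a verifier for $Z$, with $h$ in unary or binary. In polynomial time we can construct a bound $h'$ in the same encoding and a unit-cost model $G'$, with the same agents and exits and with start states forming an observation of every member of $A$, such that the following are equivalent for every $J$:
\begin{enumerate}
\item $A$ has a strategy under which every path from a start state of $G'$ reaches an exit outside $D_J$ within $h'$ steps;
\item some $z\in Z$ covers $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose a set of polynomially bounded \emph{moduli}: just $h$ in the unary case, and the first $\lceil\log_2h\rceil+1$ primes in the binary case. Their least common multiple $Q$ is at least $h$. Let $h'=Q+1$.

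Replace each non-exit state $s$ by the states $(s,\rho,\nu)$, where $\rho$ is a modulus and $0\le\nu<\rho$. For $s\in I$ keep only $\nu=0$; these are the new start states. Transitions follow $G$, preserving $\rho$ and incrementing $\nu$ modulo $\rho$ until an exit is reached. Observations ignore $\rho$ and $\nu$. Give one fixed member of $A$ an extra action \emph{quit} at all states other than start states and exits. It leads to $\ok$ if $\nu=0$ and to $\bad$ otherwise.

If (2) holds, the coalition follows the strategy given by completeness for $Q$ steps, and then quits if it has not reached an exit. This gives (1).

Now take a strategy as in (1). Suppose it quits after a path of $t$ steps that follows the strategy, where $0<t<Q$. Some modulus does not divide $t$. The corresponding path with that modulus has the same observations, so it also follows the strategy, and quitting there leads to $\bad$. This is impossible. Hence the strategy uses only actions of $G$ in its first $Q$ steps. As exits are absorbing, it induces a strategy in $G$ that avoids $D_J$ for $Q\ge h$ steps. Soundness gives (2).
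\end{proof}

\begin{theorem}
For formulas without Release, Theorem~\ref{thm:main} holds with EXPTIME in place of EXPSPACE in Table~\ref{tab}.
\end{theorem}
\begin{proof}
With two agents and binary bounds, Lemmas~\ref{lem:grand} and~\ref{lem:compress} give membership in EXPTIME for any $r$, since Until queries have $\varepsilon=0$. The other upper bounds are inherited.

For hardness, repeat the proof of Theorem~\ref{thm:one} with $G'$ in place of $G$. Replace the formula in~\eqref{eq:flat} by $\coop{A^{h'}}\top\U\ok$. In Lemma~\ref{lem:lift}, label $\ok^i$ and the states $\zero^i_j$ with $j>i$ by $\mathit{goal}$, and use
\[
\phi_k=\coop{A^{h'}}\ \neg\ask\U\bigl(\mathit{goal}\vee(\ask\wedge\neg\coop{A^1}\X\phi_{k-1})\bigr).
\]
With the same induction hypothesis and the same set $J$, a computation from copy $i$ is good iff it reaches an exit of that copy outside $D_J$. Lemma~\ref{lem:quit} replaces completeness and soundness, and the rest of the proof is unchanged.
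\end{proof}

\section{\RAL}
\label{sec:ral}

In RAL, opponents may also be resource bounded, and a nested modality may use whatever resources remain. The version with a diminishing resource is studied in \cite{AL18} under perfect information. We combine it with the strategies of Section~\ref{sec:logic} and call the result \RAL.

Formulas are evaluated at positions $(s,\eta)$, where $\eta\in(\mathbb N^r)^{\Agt}$ is an \emph{endowment}. The modalities are $\coop{A}_B^{\zeta}$ and $\coop{A}_B^{\downarrow}$, followed by Next, Until or Release. Here $A\neq\emptyset$ and $B$ are sets of agents, and $\zeta$ is an endowment.

A computation of a strategy for $A$ is now a sequence of positions. Each step uses a joint action of $\Agt$ that follows the strategy and is affordable for $A\cup B$. Only the endowments of $A\cup B$ are updated. A modal formula holds at $(s,\eta)$ if $A$ has a strategy all of whose non-extendable computations from the initial positions satisfy the temporal condition, with subformulas evaluated at positions. The initial positions are $I_A(s)\times\{\zeta\}$ for the first modality and $I_A(s)\times\{\eta\}$ for the second.

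Labelling positions one at a time would take exponentially many queries. We avoid this by asking only how many positions satisfy each subformula, following \cite{Hem89}.

\begin{theorem}
Model checking \RAL{} is \PNEXP-complete if all endowments in the input are unary, and \PNEEXP-complete if they are binary.
\end{theorem}
\begin{proof}
Hardness follows from Theorem~\ref{thm:main}, taking $B=\emptyset$ and explicit endowments.

For membership, let $h$ be the largest entry of an endowment in the input, and let
\[
\Omega=\{(s,\eta):\eta_{a,i}+\cmax\,\eta_{a,1}\le(\cmax+1)h\ \text{ for all }a\text{ and }i\}.
\]
Every input endowment satisfies these inequalities. They are preserved by steps, because a paying agent gains at most $\cmax$ units of resource $i$ and loses at least one unit of resource $1$. So only positions in $\Omega$ matter. The number $|\Omega|$ has polynomially many bits. Taking $i=1$ gives $\eta_{a,1}\le h$, so computations from $\Omega$ have at most $h$ steps.

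List the modal subformulas as $\psi_1,\ldots,\psi_m$, each after its own subformulas. Let $n_j$ be the number of positions in $\Omega$ satisfying $\psi_j$. The oracle receives the input and numbers $k_1,\ldots,k_i$ in binary. It guesses sets $Y_1,\ldots,Y_i\subseteq\Omega$ with $|Y_j|\ge k_j$. For each $j\le i$ and each position in $Y_j$, it guesses a strategy on observation sequences of length at most $h+1$. It checks that this strategy witnesses $\psi_j$ at that position, when the earlier subformulas are interpreted by $Y_1,\ldots,Y_{j-1}$. The check enumerates the initial positions and the sequences of at most $h$ joint actions. So the oracle is in NEXP for unary endowments and in 2NEXP for binary ones.

Suppose $k_j=n_j$ for all $j<i$, and consider an accepting execution. If the sets before $Y_j$ are the true extensions of their formulas, then $Y_j$ is contained in the true extension of $\psi_j$. For $j<i$, its size forces equality. By induction, acceptance implies $k_i\le n_i$. Conversely, if $k_i\le n_i$, guessing the true extensions leads to acceptance.

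We can therefore find $n_1,\ldots,n_m$ in turn by binary search, with polynomially many queries. A final query supplies all these numbers, and additionally requires the input formula to be true at the input position when each $\psi_j$ is interpreted by $Y_j$. This query decides the instance.
\end{proof}

\section{Conclusion}

With unary bounds, the exact complexity of model checking \RB{} on explicit models is \PNEXP, and binary bounds raise it to \PNEEXP. Both lower bounds need only three agents and time as the sole resource. Production, further agents or resources, and the modalities of \RAL{} do not increase these complexities. The number of resources affects the classification in just one case, that of two agents with binary bounds. There a second resource raises the complexity from EXPTIME to EXPSPACE, provided that Release is available.

\begin{thebibliography}{99}\small
\bibitem{ABDL18} N.~Alechina, N.~Bulling, S.~Demri and B.~Logan. On the complexity of resource-bounded logics. \emph{Theoretical Computer Science} 750, 2018.
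\bibitem{ADL16} N.~Alechina, M.~Dastani and B.~Logan. Verifying existence of resource-bounded coalition uniform strategies. \emph{IJCAI}, 2016.
\bibitem{AL18} N.~Alechina and B.~Logan. Resource logics with a diminishing resource. arXiv preprint, June 2018. Extended abstract in \emph{AAMAS}, 2018.
\bibitem{AL20} N.~Alechina and B.~Logan. State of the art in logics for verification of resource-bounded multi-agent systems. In \emph{Fields of Logic and Computation III}, LNCS 12180, 2020.
\bibitem{ALNR17} N.~Alechina, B.~Logan, H.~N. Nguyen and F.~Raimondi. Model-checking for Resource-Bounded ATL with production and consumption of resources. \emph{Journal of Computer and System Sciences} 88, 2017.
\bibitem{BGIZ02} D.~S. Bernstein, R.~Givan, N.~Immerman and S.~Zilberstein. The complexity of decentralized control of Markov decision processes. \emph{Mathematics of Operations Research} 27(4), 2002.
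\bibitem{BF10} N.~Bulling and B.~Farwer. On the (un-)decidability of model checking resource-bounded agents. \emph{ECAI}, 2010.
\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM} 28(1), 1981.
\bibitem{DDGRT10} A.~Degorre, L.~Doyen, R.~Gentilini, J.-F. Raskin and S.~Toru\'nczyk. Energy and mean-payoff games with imperfect information. \emph{CSL}, 2010.
\bibitem{DT11} C.~Dima and F.~L. \c{T}iplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.
\bibitem{HMMT26} Y.~He, M.~Mittelmann, A.~Murano and M.~Thielscher. The complexity of verifying strategic abilities in succinct multiagent systems. arXiv:2610.18249, 2026.
\bibitem{Hem89} L.~A. Hemachandra. The strong exponential hierarchy collapses. \emph{Journal of Computer and System Sciences} 39(3), 1989.
\bibitem{JD08} W.~Jamroga and J.~Dix. Model checking abilities of agents: a closer look. \emph{Theory of Computing Systems} 42(3), 2008.
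\bibitem{Kre88} M.~W. Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36(3), 1988.
\bibitem{LMS01} F.~Laroussinie, N.~Markey and Ph.~Schnoebelen. Model checking CTL$^+$ and FCTL is hard. \emph{FoSSaCS}, 2001.
\bibitem{Pen26} W.~Peng. Exact information states for bounded-budget multi-agent recovery and fault-support attribution. arXiv:2612.40230, 2026.
\bibitem{PR79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. \emph{FOCS}, 1979.
\bibitem{Rei84} J.~H. Reif. The complexity of two-player games of incomplete information. \emph{Journal of Computer and System Sciences} 29(2), 1984.
\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\bibitem{Ves13} S.~Vester. Alternating-time temporal logic with finite-memory strategies. \emph{GandALF}, 2013. arXiv:1307.4476.
\end{thebibliography}

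\end{document}
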